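# Exact Limits of Identifiability for Sparse Two-Layer ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang and Ding state that the LASSO recovers a sparse two-layer ReLU network with incoherent neurons, with sample size and inverse noise level polynomial in the size of the network. We determine how far such a guarantee can go. For a random incoherent network with $r=d^\gamma$ neurons on $d$ relevant variables, where $\gamma>1$ is not an odd integer, identification under Gaussian noise of variance $\sigma^2$ has a sharp threshold at
$$n^\star=2\kappa\sigma^2d\,4^{r/d}$$
samples, with an explicit constant $\kappa$. Above the threshold all neurons can be recovered. Below it, no estimator recovers more than about half of them. The stated guarantee therefore fails even for typical networks. We prove a corrected guarantee for the LASSO and show that its noise condition is optimal. At coherence $r^{-\omega}$, the worst-case noise tolerance is $\Theta(r^{-1/2})$ for $\omega\ge1$ and zero for $\omega<1$. For random weights on any sparsity pattern it is $2^{-\rho}$ up to polynomial factors, where $\rho$ is the largest ratio of neurons to inputs in a subnetwork.

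## I. Introduction

Suppose that $y_i=f(x_i)+\xi_i$, $i=1,\dots,n$, where $x_i\in\mathbb R^p$ and $f$ depends on few coordinates. When $f$ is linear, the LASSO [2] finds those coordinates and estimates their coefficients with $n$ logarithmic in $p$. Li, Wang and Ding [1] studied both tasks for the networks
$$f_\theta(x)=\sum_{j=1}^r a_j\,\mathrm{relu}(w_j^\top x+b_j),\qquad a_j\in\{\pm1\}.$$
They assume Gaussian inputs, $s$ nonzero weights, and correlations of at most $r^{-\omega}$ between neurons, for any fixed $\omega>0$. Their Theorem 2 states that the LASSO has parameter error $O(\sigma)$, up to a permutation of the neurons, once $n\gtrsim s^3r^{13}\log^4p$ and the noise level satisfies $\sigma\lesssim1/r$.

Other recovery guarantees concern regularized gradient descent near the truth [3], convex reformulations [4], [5], or linearly independent weights [6]. With more neurons than variables, Awasthi, Tang and Vijayaraghavan [7] recover each neuron up to sign. The sign matters because $\mathrm{relu}(-z)=\mathrm{relu}(z)-z$, so a set of neurons with zero signed sum can be reversed without changing the function [7], [8]. Such exact relations have probability zero for random weights, and exact identifiability is known in considerable generality [8], [9]. Stability of the parameters is known to fail for specially constructed networks [10]. These results do not say how much data is needed to orient the neurons of a typical network.

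We address two questions. First, how many samples does identification require? Second, how much noise can it tolerate?

The first answer is exponential in the number of neurons per variable, and we obtain it with the exact leading constant. The second is governed by a vector balancing problem. For $\omega\ge1$, the noise condition of [1] improves from $1/r$ to $1/\sqrt r$ and no further. For $\omega<1$, no uniform guarantee is possible. The variable selection conclusion of [1] remains valid for every $\omega>0$.

Several ideas come from earlier work. The scale $\sqrt r\,2^{-r/d}$ is that of random vector balancing [11], [12]. All-or-nothing transitions are known in sparse linear regression [13]. We use Shannon's volume argument [14], Le Cam's one-step estimator [15], and the splitting of a kernel into a low-rank part and a multiple of the identity [16]. Our stability lemma uses Hermite tensors as in [1], [17], and finds biases from the Hermite recurrence as in [7].

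Section II states the results, Section III gives explicit examples, and Section IV concludes. The proofs are in the appendices.

## II. Main result

### A. Notation

Write $\bar x=(x,1)$, $\theta_j=(w_j,b_j)$ and $W=[w_1,\dots,w_r]$. A network $\theta$ includes its output signs $a_j$. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and tensors, and the $L^2(\mathcal N(0,I))$ norm for functions. The empirical $L^2$ norm is $\|\cdot\|_n$, and $\|W\|_1$ is the entrywise $\ell_1$ norm. Positive constants $c,C$ may change between lines. They depend only on the parameters $B,\omega,\gamma$ introduced below.

### B. Formulation

We observe $y_i=f_{\theta^\star}(x_i)+\xi_i$ with independent $x_i\sim\mathcal N(0,I_p)$. The noise is *bounded* if $n^{-1}\sum_i\xi_i^2\le\sigma^2$. This is the model of [1], and such noise may depend on the inputs. The noise is *Gaussian* if the $\xi_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the inputs. The LASSO of [1] is
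$$\min_\theta\|W\|_1\quad\text{subject to}\quad \frac1n\sum_i(y_i-f_\theta(x_i))^2\le\sigma^2,\tag{1}$$
over networks with $r$ neurons. The error is measured by
$$D(\theta,\theta^\star)=\min_\pi\Big(\sum_j\|\theta_{\pi(j)}-\theta_j^\star\|^2\Big)^{1/2},$$
where $\pi$ ranges over permutations with $a_{\pi(j)}=a_j^\star$. If there is none, $D=\infty$. The distance $D^\pm$ is defined in the same way, except that each $\theta_j^\star$ may also be replaced by $-\theta_j^\star$.

**Assumption 1** (as in [1]). We have $r\ge2$, and $W^\star$ has at most $s$ nonzero entries. For constants $B\ge1$ and $\omega>0$, and all $j\ne l$,
$$1\le\|w_j^\star\|\le B,\qquad |b_j^\star|\le B,\qquad |\langle w_j^\star,w_l^\star\rangle|\le r^{-\omega}\|w_j^\star\|\|w_l^\star\|.$$

Let $\mathcal C$ be the class of these networks. For $J\subseteq[r]$, let $\theta^{\star J}$ be the network in which $\theta_j^\star$ is replaced by $-\theta_j^\star$ for $j\in J$. We call this *reversing* the neurons in $J$. It preserves $\mathcal C$ and $\|W^\star\|_1$, and
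$$f_{\theta^{\star J}}(x)=f_{\theta^\star}(x)-m_J^\top\bar x,\qquad m_J=\sum_{j\in J}a_j^\star\theta_j^\star.\tag{2}$$
Define $\Delta=\min_{J\ne\emptyset}\|m_J\|$. Note that $\Delta\le\sqrt2B$.

### C. Main result

In the *random model*, we fix $\gamma>1$, put $r=\lfloor d^\gamma\rfloor$, and let $d\to\infty$. The output signs are arbitrary and the biases are zero. The vectors $w_j^\star$ are i.i.d. $\mathcal N(0,\frac2dI_d)$ on an unknown set of $d$ coordinates, and zero elsewhere. With probability $1-o(1)$, Assumption 1 holds with $s=rd$, $B=2$ and any fixed $\omega<1/(2\gamma)$.

An estimator outputs $r$ neurons. It *finds* neuron $j$ if one of its weight vectors is within distance $1/2$ of $w_j^\star$.

**Theorem 1.** Consider the random model with $2q-1<\gamma<2q+1$ for an integer $q\ge1$. Let the noise be Gaussian, and suppose that $\sigma$, $1/\sigma$ and $\log p$ are bounded by a fixed power of $d$. Put
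$$\kappa=\Big(1-\frac2\pi\sum_{i=0}^{q-1}\frac{\binom{2i}{i}}{4^i(2i+1)}\Big)^{-1},\qquad n^\star=2\kappa\sigma^2d\,4^{r/d}.$$
For every fixed $\eta\in(0,1)$:

(a) If $n\ge(1+\eta)n^\star$, some estimator satisfies $D(\hat\theta,\theta^\star)\le\sigma$ and finds every neuron, with probability $1-o(1)$.

(b) If $n\le(1-\eta)n^\star$, every estimator finds at most $(\frac12+o(1))r$ neurons in expectation. This holds even if it is given the relevant variables and the output signs.

**Remark 1 (Interpretation of Theorem 1).** For $1<\gamma<3$, the constant is $\kappa=\pi/(\pi-2)$. The fraction $1/2$ is what one obtains by learning the neurons up to sign and then tossing coins. By Lemmas 1 and 2 below, that takes polynomially many samples. Further samples do not improve the fraction until $n$ reaches $n^\star$.

Gaussian noise is bounded at level $2\sigma$ with high probability, and $\sigma$ may be any fixed negative power of $r$. Hence, for every $\omega<1/2$, no polynomial in $s$ and $r$ can replace $s^3r^{13}$ in Theorem 2 of [1], even for typical networks. The gap in its proof is a step of the population bound that controls $\|w_j-w_j^\star\|$ by a difference of even tensor powers. That difference vanishes at $w_j=-w_j^\star$.

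### D. Elaboration on the main result

We now turn to bounded noise, starting with a corrected guarantee.

**Theorem 2.** Let $\theta^\star\in\mathcal C$, let the noise be bounded, and let $n\ge Cs^3r^7\log(p/\delta)$. With probability at least $1-\delta$, every solution $\hat\theta$ of (1) satisfies
$$D^\pm(\hat\theta,\theta^\star)\le C\sigma\ \text{ if }\sigma\le \frac c{\sqrt r},\qquad\qquad D(\hat\theta,\theta^\star)\le C\sigma\ \text{ if }\sigma<\frac{c\Delta}{\sqrt r}.$$

We have not optimized the sample size, since our interest is in the noise condition. To compare it with arbitrary estimators, define the *tolerance*
$$\mathrm{tol}(\theta^\star)=\inf\{\|f_\theta-f_{\theta^\star}\|:\theta\in\mathcal C,\ D(\theta,\theta^\star)\ge1\}.$$
If $\sigma>\mathrm{tol}(\theta^\star)$, choose such a $\theta$ with $\|f_\theta-f_{\theta^\star}\|\le\sigma$. By Markov's inequality, the responses $\frac12(f_\theta+f_{\theta^\star})(x_i)$ obey the noise bound for both networks with probability at least $3/4$. Thus, for every $n$, every estimator has error at least $1/2$ with probability at least $3/8$ on one of the two networks.

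**Theorem 3.** Every $\theta^\star\in\mathcal C$ has $\mathrm{tol}(\theta^\star)\ge c\Delta/\sqrt r$. If $r^\omega\ge2$, then also $\mathrm{tol}(\theta^\star)\le\Delta$. Moreover:

(a) *Worst case.* Let $s\ge r^2$ and $p\ge r$, with $r$ large in terms of $\omega$. If $\omega<1$, some network in $\mathcal C$ has tolerance zero. If $\omega\ge1$, every network in $\mathcal C$ has $\Delta\ge1$, and some network has tolerance at most $C/\sqrt r$.

(b) *Random model.* For each $\delta>0$ there is $C_\delta$ such that, for large $d$, with probability at least $1-\delta$,
$$\Delta\ge c\sqrt r\,2^{-r/d}\qquad\text{and}\qquad\mathrm{tol}(\theta^\star)\le C_\delta2^{-r/d}.$$

(c) *Any sparsity pattern.* Fix the output signs and nonempty sets $N_j\subseteq[p+1]$. Let the entries of the $\theta_j^\star$ indexed by the $N_j$ be independent and symmetric, with densities at most $K$, and let all other entries be zero. Suppose that $\theta^\star\in\mathcal C$ with probability at least $1-\delta$. Then, with probability at least $1-3\delta$,
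$$\frac{\delta}{8Ks}\,2^{-\rho}\le\Delta\le\frac{3Br\sqrt s}{\delta}\,2^{-\rho},\qquad\text{where }\rho=\max_{J\neq\emptyset}\frac{|J|}{|\bigcup_{j\in J}N_j|}.$$

In cases (a) and (b), the LASSO therefore tolerates the largest possible noise, up to a constant factor. In case (c), with $K$ polynomial in $s$, inverse polynomial noise is tolerable exactly when $\rho=O(\log s)$.

**Remark 2 (Sketch proof of Theorem 1).** The even part of $f_{\theta^\star}$ determines the neurons up to sign. The odd part is linear, so the $r$ signs must be decoded from one noisy vector in $\mathbb R^d$. Most of the noise in that problem comes from the $r$ estimated neurons, whose errors add up. We show that it is nearly isotropic, with variance $4\kappa r\sigma^2/n$ per coordinate, while the signal has variance $2r/d$. At $n=n^\star$, the capacity of this $d$-dimensional Gaussian channel is $r+o(d)$ bits.

### E. Variable selection

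Reversal does not change the row norms of $W$. Theorem 2 therefore gives the following for every $\omega>0$, with no condition on $\Delta$.

**Corollary 1.** In Theorem 2, suppose that $\sigma\le c/\sqrt r$ and that every nonzero row of $W^\star$ has norm greater than $2C\sigma$. With probability at least $1-\delta$, the rows of $\hat W$ with norm greater than $C\sigma$ are exactly the relevant variables.

## III. Examples

Both examples have $a_j=1$, $b_j=0$ and unit weight vectors.

### A. A simplex

Let $w_1,\dots,w_r$ be the vertices of a regular simplex centered at zero. Their inner products equal $-1/(r-1)$, so Assumption 1 holds for any $\omega<1$ and large $r$. By (2), $W$ and $-W$ define the same function. For $r\ge3$ we have $\|w_j+w_l\|\ge1$ for all $j,l$, so the two networks are at distance at least $\sqrt r$. This instance of the symmetry in [7], [8] also contradicts the noiseless uniqueness statement in [1, Corollary 2].

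### B. A reflection

Let $r\ge4$, and put
$$u=\sqrt{\frac{r-1}r}\,e_1-\frac1{\sqrt{r(r-1)}}\sum_{j=2}^re_j,\qquad H=I-2uu^\top.$$
The networks with weights $e_j$ and $He_j$, $j\le r$, are both orthonormal. The second nearly reverses neuron 1, and moves each other neuron by $O(1/r)$ to restore the linear part. Appendix B shows that their parameters are at distance at least 1, while their functions are at distance $O(r^{-1/2})$.

## IV. Concluding Remarks

Incoherence makes the relevant variables and the unsigned neurons recoverable from polynomially many samples. Orienting the neurons can require exponentially many, and we have located that threshold exactly for random networks. Theorem 1 leaves open the constant at odd integer values of $\gamma$. Its estimator searches over all sign vectors, and we make no claim about efficient computation.

## Appendix A. Analysis: proof of Theorem 1

We use the following two lemmas, together with Lemmas 3 and 4 of Appendix E.

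**Lemma 1.** Let $\theta^\star\in\mathcal C$, and let $\theta$ be any network with $r$ neurons. Let $e$ be the $L^2$ distance from $f_\theta-f_{\theta^\star}$ to the affine functions. There is $c_0=c_0(B,\omega)>0$ such that $e\le c_0/\sqrt r$ implies $D^\pm(\theta,\theta^\star)\le Ce$.

In particular, let $h=f_\theta-f_{\theta^\star}$ satisfy $\|h\|\le c_0/\sqrt r$. After a permutation, $\theta=\theta^{\star J}+V$ for some $J$, with
$$\|V\|_F\le C\|h\|,\qquad\|m_J\|\le\|h\|+\sqrt r\,\|V\|_F\le C\sqrt r\,\|h\|.\tag{3}$$
The second bound follows from (2) and the Lipschitz property of relu.

**Lemma 2.** Let $\theta^\star\in\mathcal C$. Let $h$ range over the nonzero functions $f_\theta-f_{\theta^\star}$ with $\|W\|_1\le\|W^\star\|_1$ or $\theta\in\mathcal C$. If $n\ge Cs^3r^7\log(p/\delta)$, then with probability at least $1-\delta$ all these functions satisfy $\|h\|\le2\|h\|_n$. For Gaussian noise,
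$$\mathbb E\sup_h\frac{|n^{-1}\sum_i\xi_ih(x_i)|}{\|h\|}\le C\sigma r^2\sqrt{\frac{s\log(np)}n}.$$

Below, "whp" means with probability $1-o(1)$, and poly denotes a fixed power of $d$. Samples can be discarded, so we may assume that $\eta<1/2$ and $n^\star/2\le n\le2n^\star$. Put $\nu=2\sigma/\sqrt n$. Both $\nu$ and $1/n$ are smaller than every fixed power of $1/d$, while $\log(np)\le\mathrm{poly}$.

### A. Reduction to a Gaussian channel

Restrict $x$ to the relevant coordinates, and write $a_j=a_j^\star$. Draw an independent uniform $\varepsilon\in\{\pm1\}^r$, and put $u_j=a_j\varepsilon_jw_j^\star$. Then $U=[u_1,\dots,u_r]$ has i.i.d. $\mathcal N(0,2/d)$ entries and is independent of $\varepsilon$. Moreover,
$$2f_{\theta^\star}(x)=\sum_ja_j|u_j^\top x|+(U\varepsilon)^\top x.\tag{4}$$

Let $\mathcal G$ be the set of $d\times r$ matrices whose columns have norms in $[1,2]$ and pairwise correlations at most $(\log d)/\sqrt d$ in absolute value. Whp, $\mathcal G$ contains the Frobenius ball of radius $1/d$ around $U$. Define
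$$\phi_U(x)=\big(a_j\,\mathrm{sign}(u_j^\top x)\,x\big)_{j\le r}\in\mathbb R^{rd}.$$
Put $G(U)=\mathbb E\,\phi_U\phi_U^\top$ on $\mathcal G$, and $G(U)=I$ elsewhere.

Call $\tilde U$ a *pilot* if $\|\tilde U-U\|_F\le\nu^{3/4}$ whp and $(\tilde U,U,\varepsilon)$ is independent of the $n$ inputs and noise variables. Given a pilot, regress $2y_i$ on $(\phi_{\tilde U}(x_i),x_i)$ by ordinary least squares. Call the coefficients $(\hat U,\hat m)$. We make three replacements, each of which changes the joint law by $o(1)$ in total variation.

*First*, replace (4) by $\phi_{\tilde U}(x)^\top\mathrm{vec}\,U+(U\varepsilon)^\top x$. By Lemma 4(i), the two functions differ by at most $3r\nu^{9/8}$ in $L^2$. The Kullback–Leibler divergence between the two samples is therefore at most $Cr^2\nu^{9/4}/\nu^2=o(1)$.

Given $(\tilde U,U,\varepsilon)$ and the inputs, the coefficients are now Gaussian with mean $(U,U\varepsilon)$ and covariance $\nu^2\hat\Gamma^{-1}$, where $\hat\Gamma$ is the empirical Gram matrix of the regressors. The residual vector is independent of them, and its law depends only on $\tilde U$ and the inputs.

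*Second*, replace $\hat\Gamma$ by $\Gamma=\mathrm{diag}(G(U),I_d)$ in this covariance. Since $\phi_{\tilde U}$ is even and $x$ is odd, $\hat\Gamma$ has conditional mean $\mathrm{diag}(G(\tilde U),I_d)$. Its mean squared Frobenius deviation is at most $\mathrm{poly}/n$. By Lemma 3, $\Gamma\succeq cI$ and $\|\hat\Gamma-\Gamma\|_F=o(1)$ whp, so the two Gaussian laws have divergence $o(1)$. After this replacement, given $(U,\varepsilon)$,
$$\hat U\sim\mathcal N(U,\nu^2G(U)^{-1}),\qquad\hat m\sim\mathcal N(U\varepsilon,\nu^2I_d)\tag{5}$$
are independent of each other and of the pilot, inputs and residuals. In particular, $\|\hat U-U\|_F\le\nu\,\mathrm{poly}$ whp.

*Third*, generate $\hat U$ from the prior of $U$, and then draw $U\sim\mathcal N(\hat U,\nu^2G(\hat U)^{-1})$. Keep the law of $(\varepsilon,\hat m)$ given $U$ unchanged. If $U,\hat U\in\mathcal G$ and $\|\hat U-U\|_F\le\nu\,\mathrm{poly}$, Lemma 3 gives $\|G(U)-G(\hat U)\|_F\le\nu^{1/2}\mathrm{poly}$. The log priors, log determinants and quadratic forms in the old and new densities of $(U,\hat U)$ then differ by $o(1)$. This justifies the replacement.

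We arrive at the channel
$$\hat m=\hat U\varepsilon+z,\qquad z=\nu\Sigma^{1/2}g,\qquad\Sigma=I_d+(\varepsilon\otimes I_d)^\top G(\hat U)^{-1}(\varepsilon\otimes I_d).\tag{6}$$
Here $\hat U$ has i.i.d. $\mathcal N(0,2/d)$ entries, $\varepsilon$ is uniform, $g\sim\mathcal N(0,I_d)$, and the three are independent.

### B. Two estimates for the channel

Define $R$ by
$$R^2=\nu^2\kappa rd=2r\,\frac{n^\star}{n}\,4^{-r/d}.\tag{7}$$

*The noise is nearly isotropic.* Let $A=G(\hat U)^{-1}-\kappa I$, with $d\times d$ blocks $A_{jl}$. For $\hat U\in\mathcal G$, Lemma 3 gives
$$\mathbb E_\varepsilon\Big\|\sum_{j,l}\varepsilon_j\varepsilon_lA_{jl}\Big\|_F^2\le r\sum_j\|A_{jj}\|_F^2+2\sum_{j\ne l}\|A_{jl}\|_F^2\le r^2d^{1-c}.$$
Hence $\|\Sigma/(\kappa r)-I\|_F^2\le d^{1-c}$ whp, with a smaller $c$. Put $z_0=\nu\sqrt{\kappa r}\,g$. Since $|\sqrt t-1|\le|t-1|$, we have whp
$$\|z-z_0\|=o(R),\qquad\|z_0\|=(1+o(1))R.\tag{8}$$
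All but $d^{1-c/2}$ eigenvalues of $\Sigma/(\kappa r)$ are at least $1-d^{-c/4}$. The others are at least $1/(\kappa r)$, because $\Sigma\succeq I$. Thus, whp,
$$\det(\nu^2\Sigma)\ge(R^2/d)^de^{-o(d)}.\tag{9}$$

*Competing sign vectors are nearly orthogonal to the truth.* For every fixed $\delta>0$, whp,
$$\varepsilon'\ne\varepsilon\ \text{ and }\ \|\hat U(\varepsilon-\varepsilon')\|\le4R\quad\Longrightarrow\quad|\langle\varepsilon,\varepsilon'\rangle|<\delta r.\tag{10}$$
Indeed, by Hoeffding's inequality, at most $2^{r+1}e^{-\delta^2r/2}$ sign vectors violate the conclusion. For each $\varepsilon'\neq\varepsilon$, the vector $\hat U(\varepsilon-\varepsilon')$ is isotropic Gaussian with total variance at least 8. By Lemma 4(ii) and (7), its norm is at most $4R$ with probability at most $2^{-r}(Cr)^{d/2}$. The union bound tends to zero because $d\log r=o(r)$.

### C. Proof of part (a)

Use $\lfloor\eta n^\star/3\rfloor$ samples to compute a least squares estimator over the compact class $\mathcal C$. Its error function $h$ has squared empirical norm at most twice its empirical inner product with the noise. Lemma 2 gives $\|h\|\le\nu\,\mathrm{poly}$ whp, and Lemma 1 gives the same bound for $D^\pm$.

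Every relevant row of $W^\star$ has norm at least 1 whp. This estimator therefore yields the relevant variables, the output signs, and a pilot, up to the order and signs of the columns. From now on, $n\ge(1+\eta/2)n^\star$ counts the remaining samples. Use them to compute $(\hat U,\hat m)$, and output
$$\hat w_j=a_j\hat\varepsilon_j\hat u_j,\qquad \hat b_j=0,\qquad\hat\varepsilon\in\arg\min_{\varepsilon'\in\{\pm1\}^r}\|\hat m-\hat U\varepsilon'\|.$$
Reordering or negating columns of the pilot leaves the output network unchanged. We may thus take the pilot to be aligned with $U$ and work in (6). Since $\|\hat U-U\|_F\le\nu\,\mathrm{poly}=o(\min\{1,\sigma\})$, it suffices to prove that $\hat\varepsilon=\varepsilon$ whp.

Fix a small $\delta>0$ and put $m=\hat U\varepsilon$. By (8) and (10), whp an error requires a sign vector $\varepsilon'$ whose overlap $\tau=\langle\varepsilon,\varepsilon'\rangle/r$ satisfies $|\tau|<\delta$, and for which
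$$\|\hat U\varepsilon'-(m+z_0)\|\le(1+\delta)R.$$
Condition on $(\varepsilon,m,g)$. Whp, $\|m\|^2=(2+o(1))r$ and $\|z_0\|\le2R=o(1)$. The conditional law of $\hat U\varepsilon'$ is $\mathcal N(\tau m,(1-\tau^2)\frac{2r}dI_d)$. On the displayed ball, its density is therefore at most $(4\pi er/d)^{-d/2}e^{C\delta d}$. By Lemma 4(ii) and a union bound, the error probability is at most
$$o(1)+2^r\Big(\frac{R^2}{2r}\Big)^{d/2}e^{C\delta d}=o(1)+\Big(\frac{n^\star}n\Big)^{d/2}e^{C\delta d}.$$
This tends to zero when $\delta$ is small in terms of $\eta$. ∎

### D. Proof of part (b)

Give the estimator the relevant variables, the output signs, and the pilot $\tilde U=U+\nu^{7/8}Z$, where $Z$ has independent standard Gaussian entries. Make the first two replacements, so that (5) holds.

Since $\|\hat U-U\|_F=o(\nu^{7/8})$ whp, generating the pilot as $\hat U+\nu^{7/8}Z$ instead costs $o(1)$ in total variation. The pilot, inputs, residuals and responses can then all be simulated from $(\hat U,\hat m)$. After the third replacement, the estimator is a randomized function of $(\hat U,\hat m)$ in (6).

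*No decoder recovers $\varepsilon$.* Fix a small $\delta>0$. Whp, (9) holds, $\|g\|^2\ge(1-\delta)d$, and $\|\hat m\|^2\le(2+\delta)r$. On this event, the density of $\hat m$ given $(\hat U,\varepsilon)$ is at most $(2\pi eR^2/d)^{-d/2}e^{C\delta d}$. Also, $\hat m$ lies in a fixed ball of volume at most $(4\pi er/d)^{d/2}e^{C\delta d}$. Given $\hat U$ and the decoder's randomness, the $2^r$ decoding regions are disjoint. The success probability is thus at most
$$o(1)+2^{-r}\Big(\frac{2r}{R^2}\Big)^{d/2}e^{C\delta d}=o(1)+\Big(\frac n{n^\star}\Big)^{d/2}e^{C\delta d}=o(1).$$

*No decoder correlates with $\varepsilon$.* Draw $\varepsilon'$ from the posterior of $\varepsilon$ given $(\hat U,\hat m)$. By the previous step, $\varepsilon'\ne\varepsilon$ whp. The triples $(\hat U,\hat m,\varepsilon')$ and $(\hat U,\hat m,\varepsilon)$ have the same law. By (8), both $\hat U\varepsilon$ and $\hat U\varepsilon'$ are within $2R$ of $\hat m$ whp. Applying (10) with arbitrarily small $\delta$ gives
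$$\mathbb E\big\|\mathbb E[\varepsilon\mid\hat U,\hat m]\big\|^2=\mathbb E\langle\varepsilon,\varepsilon'\rangle=o(r).\tag{11}$$

Let $\chi_j^\pm$ indicate that some output weight vector is within $3/4$ of $\pm a_j\hat u_j$. Whp, these $2r$ points are at mutual distance at least $2-o(1)$, so $\sum_j(\chi_j^++\chi_j^-)\le r$. Also $\|\hat U-U\|_F\le1/4$ whp. The number of neurons found is then at most
$$\sum_j\chi_j^{\varepsilon_j}\le\frac r2+\frac12\sum_j\varepsilon_j(\chi_j^+-\chi_j^-).$$
By (11) and the Cauchy–Schwarz inequality, the last sum has expectation $o(r)$. ∎

## Appendix B. Proofs of Theorems 2 and 3

**Theorem 2.** The true network is feasible for (1). Hence $\|\hat W\|_1\le\|W^\star\|_1$, and $h=f_{\hat\theta}-f_{\theta^\star}$ satisfies $\|h\|_n\le2\sigma$. Lemma 2 gives $\|h\|\le4\sigma$. By (3), $D^\pm\le C\sigma$, and the reversed set $J$ satisfies $\|m_J\|\le C\sqrt r\,\sigma$. If $\sigma<c\Delta/\sqrt r$, this forces $J=\emptyset$. ∎

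**Theorem 3, general bounds.** If $\|h\|<c\Delta/\sqrt r$, then (3) gives $J=\emptyset$ and $D<1$. This proves the lower bound on the tolerance. If $r^\omega\ge2$, each $-w_j^\star$ is at distance at least 1 from every $w_l^\star$. Thus $D(\theta^{\star J},\theta^\star)\ge1$ for $J\ne\emptyset$, and (2) proves the upper bound.

**Part (a).** The simplex settles the case $\omega<1$. For $\omega\ge1$, Gershgorin's theorem gives
$$\|m_J\|^2\ge|J|\Big(1-\frac{|J|-1}r\Big)\ge1.$$

Now consider the reflection of Section III-B. We have $\langle He_1,e_j\rangle\le2/r\le1/2$ for all $j$, so the networks are at distance at least 1. Since $u\perp\sum_je_j$, their linear parts agree. Twice the difference of their functions is therefore $\sum_j(|(He_j)^\top x|-|x_j|)$.

The first term has norm at most $\|He_1+e_1\|=2/\sqrt r$. For $j\ge2$ we have $He_j=e_j+tu$, where $t=2/\sqrt{r(r-1)}$. By Lemma 4(i), the sum of these terms has norm at most
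$$t\,\|u^\top x\|_{L^4}\Big\|\sum_{j\ge2}\mathrm{sign}(x_j)\Big\|_{L^4}+3rt^{3/2}\le\frac C{\sqrt r}.$$

**Part (b).** Put $t=c\sqrt r\,2^{-r/d}$. Lemma 4(ii) gives $\mathbb P(\|m_J\|\le t)\le(et^2/(2|J|))^{d/2}$. The sets with $|J|\ge r/4$ contribute at most $(2ec^2)^{d/2}$ to the union bound. There are at most $2^re^{-r/8}$ other sets, and they contribute at most $e^{-r/8}(Cr)^{d/2}$. For small $c$, this proves $\Delta\ge t$ whp.

For the upper bound, use (4). Given $U$, call a sign vector $\varepsilon$ *good* if
$$\|U\varepsilon\|\le2\sqrt r\qquad\text{and}\qquad\Big\|\sum_ja_j\varepsilon_j\,\mathrm{sign}(u_j^\top x)\Big\|_{L^4}^4\le\frac{6r^2}\delta.$$
The fourth power has mean at most $3r^2$ over $\varepsilon$. Hence the true $\varepsilon$ is good with probability at least $1-\delta/2-o(1)$.

By the standard covering bound, the ball of radius $2\sqrt r$ can be partitioned into at most $2^{r-d}$ cells of diameter $C\sqrt r\,2^{-r/d}$. Assign each good $\varepsilon$ to the cell containing $U\varepsilon$. At most $2^{r-d}$ good vectors are alone in their cells. So, with probability at least $1-\delta/2-o(1)$, there is a good $\varepsilon'\ne\varepsilon$ for which $v=U\varepsilon-U\varepsilon'$ has norm at most $C\sqrt r\,2^{-r/d}$.

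Put $u_j'=u_j+\varepsilon_j'v/r$ and $w_j'=a_j\varepsilon_j'u_j'$. Whp, this network lies in $\mathcal C$. It is at distance at least 1 from $\theta^\star$, because it nearly reverses a neuron. Since $U'\varepsilon'=U\varepsilon$, the linear parts in (4) agree. Lemma 4(i) and the goodness of $\varepsilon'$ bound the distance between the functions by
$$C\delta^{-1/4}\|v\|/\sqrt r+3r(\|v\|/r)^{3/2}\le C_\delta2^{-r/d}.$$

**Part (c).** Write $N(J)=\bigcup_{j\in J}N_j$. At most $s+1\le2s$ coordinates are used. A set $T$ of $k$ coordinates contains at most $\rho k$ of the sets $N_j$, so at most $2^{\rho k}$ sets $J$ have $N(J)=T$. For each of them, the $k$ nonzero coordinates of $m_J$ are independent with densities at most $K$. Thus
$$\mathbb P(\Delta\le t)\le\sum_{k\ge1}(2s\cdot2^\rho\cdot2Kt)^k\le\delta\qquad\text{for }t=\frac{\delta2^{-\rho}}{8Ks}.$$

The upper bound follows from $\Delta\le\sqrt2B$ if $\delta2^\rho<1$. Otherwise, let $J_0$ attain $\rho$, and put $k=|N(J_0)|$ and $Q=\lfloor\delta2^\rho\rfloor$. Condition on the neurons up to sign, and suppose that the network lies in $\mathcal C$. By symmetry, the $2^{\rho k}$ orientations of the neurons in $J_0$ are equally likely. Each places $m_{J_0}$ in $[-Br,Br]^k$.

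Divide this cube into $Q^k$ equal cubes. The true orientation is alone in its cube with probability at most $Q^k2^{-\rho k}\le\delta$. Otherwise, another orientation in the same cube differs from it on a nonempty set $J$, and $2\|m_J\|\le2Br\sqrt k/Q$. The claim follows from $k\le2s$ and $Q\ge\delta2^\rho/2$. ∎

## Appendix C. Proof of Lemma 1 (stability up to reversal)

We may assume that $\omega\le1/2$. Write neuron $j$ as $A_j\,\mathrm{relu}(u_j^\top x-t_j)$ with $\|u_j\|=1$. A constant neuron is affine, so we assign it $A_j=0$. Let $\varphi$ be the standard normal density and $\mathrm{He}_\ell$ the monic Hermite polynomials. For $\ell\ge2$, integrating by parts twice identifies the degree-$\ell$ Hermite component of $f_\theta$ isometrically with
$$T_\ell=\sum_j\beta_{j\ell}u_j^{\otimes\ell},\qquad\beta_{j\ell}=A_j\varphi(t_j)\mathrm{He}_{\ell-2}(t_j)/\sqrt{\ell!}.$$
Thus $e^2=\sum_{\ell\ge2}\|T_\ell-T_\ell^\star\|^2$. Consecutive Hermite polynomials have no common zero, $|t_j^\star|\le B$, and $|A_j^\star|\ge1$. Hence
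$$(\beta_{j\ell}^\star)^2+(\beta_{j,\ell+1}^\star)^2\ge c(\ell,B)>0.\tag{12}$$

### A. Matching the directions

Let $\delta=\delta_0/r$, where $\delta_0<1/16$ is small in terms of $\omega$. Choose an even $k$ such that $r^{1-\omega k}\le\delta$ for all $r\ge2$. For $\ell\ge k$, the Gram matrix of the tensors $(u_j^\star)^{\otimes\ell}$ has its spectrum in $[1-\delta,1+\delta]$. Put $\alpha_j=u_j^{\otimes k}$ and $\alpha_j^\star=(u_j^\star)^{\otimes k}$. Reshape $(T_{4k},T_{4k+1})$ into the matrix
$$M=\sum_j(\alpha_j\otimes\alpha_j)\big(\beta_{j,4k}u_j^{\otimes2k},\ \beta_{j,4k+1}u_j^{\otimes(2k+1)}\big)^\top.$$

By (12), the $r$-th singular value of $M^\star$ is at least $c$. Since $\|M-M^\star\|_F\le e$, that of $M$ is at least $c/2$ when $c_0$ is small. The tensors $\alpha_j\otimes\alpha_j$ therefore form a basis of the column space $\mathcal V$ of $M$. Every unit $\psi\in\mathcal V$ equals $Mv$ with $\|v\|\le2/c$, so it lies within $2e/c$ of the column space of $M^\star$. For small $c_0$ we have $(2e/c)^2\le\delta$, and consequently
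$$\sum_l\langle\psi,\alpha_l^\star\otimes\alpha_l^\star\rangle^2\ge(1-\delta)^2\ge1-2\delta.\tag{13}$$

Take $\psi=\alpha_j\otimes\alpha_j$. Since $\sum_l\langle\alpha_j,\alpha_l^\star\rangle^2\le1+\delta$, some $l=\pi(j)$ satisfies $\langle\alpha_j,\alpha_l^\star\rangle^2\ge1-3\delta$. This inner product is positive because $k$ is even.

Suppose that $\pi(i)=\pi(j)=l$ with $i\ne j$. Let $z_\pm$ be the orthonormal vectors along $\alpha_i\pm\alpha_j$. Then $\psi=(z_+\otimes z_-+z_-\otimes z_+)/\sqrt2$ is a unit vector in $\mathcal V$. We have $\langle z_+,\alpha_l^\star\rangle^2\ge1-3\delta$, so
$$\langle z_-,\alpha_l^\star\rangle^2\le3\delta,\qquad\sum_{l'\ne l}\langle z_+,\alpha_{l'}^\star\rangle^2\le4\delta.$$
The left side of (13) is then at most $14\delta$, a contradiction. Hence $\pi$ is a permutation.

Permuting and reversing neurons leaves each $T_\ell$ unchanged. We may thus assume that $\langle u_j,u_j^\star\rangle\ge1-3\delta$ for all $j$. For $j\neq l$, the inner products between $\{u_j,u_j^\star\}$ and $\{u_l,u_l^\star\}$ are then bounded in absolute value by
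$$r^{-\omega}+2\sqrt{6\delta_0/r}\le r^{-\omega/2},$$
provided that $\delta_0$ is small.

### B. Separating the neurons

Put $E_{j\ell}=\beta_{j\ell}u_j^{\otimes\ell}-\beta_{j\ell}^\star(u_j^\star)^{\otimes\ell}$. Expanding its norm and using $\langle u_j,u_j^\star\rangle\ge0$ gives
$$|\beta_{j\ell}-\beta_{j\ell}^\star|\le\sqrt2\|E_{j\ell}\|,\qquad|\beta_{j\ell}^\star|\,\|u_j-u_j^\star\|\le\sqrt2\|E_{j\ell}\|.\tag{14}$$
By telescoping, $E_{j\ell}$ is a combination of tensor products of unit vectors, each with at most one factor outside $\{u_j,u_j^\star\}$. By (14), the absolute values of the coefficients sum to at most $\sqrt2(\ell+1)\|E_{j\ell}\|$. For $j\ne l$, it follows that
$$|\langle E_{j\ell},E_{l\ell}\rangle|\le2(\ell+1)^2r^{-\omega(\ell-2)/2}\|E_{j\ell}\|\|E_{l\ell}\|.$$
Choose $L=L(\omega)\ge3$ so that the prefactor is at most $1/(2r)$ for all $\ell\ge L$ and $r\ge2$. With $e_j^2=\sum_{\ell=L}^{L+3}\|E_{j\ell}\|^2$, we obtain $\sum_je_j^2\le2e^2$.

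### C. Recovering each neuron

By (12) and (14), $\|u_j-u_j^\star\|\le Ce_j$. Put $Y_i=\sqrt{(i+2)!}\,\beta_{j,i+2}=A_j\varphi(t_j)\mathrm{He}_i(t_j)$. The Hermite recurrence gives
$$t_jY_i=Y_{i+1}+iY_{i-1},\qquad i=L-1,L.$$
On the open set where $(Y_{L-1},Y_L)\ne0$, solving these two equations by least squares expresses $t_j$ as a smooth function of $(Y_{L-2},\dots,Y_{L+1})$. The definitions of $Y_{L-1}$ and $Y_L$ then do the same for $A_j$.

By (12), the true coefficient vectors lie in a fixed compact subset of this open set. For small $c_0$, (14) therefore gives $|t_j-t_j^\star|+|A_j-A_j^\star|\le Ce_j<1$. Thus $a_j=a_j^\star$ and $\|\theta_j-\theta_j^\star\|\le Ce_j$. Summing the squares proves the lemma. ∎

## Appendix D. Proof of Lemma 2 (uniform bounds)

Let $\mathcal H$ be the absolutely convex hull of the functions
$$v^\top\bar x\qquad\text{and}\qquad|\lambda z(x)+v^\top\bar x|-|\lambda z(x)|,$$
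where $\|v\|_1\le1$, $\lambda\ge0$, and $z\in\{1,\theta_1^{\star\top}\bar x,\dots,\theta_r^{\star\top}\bar x\}$. Each generator is dominated by $|v^\top\bar x|$, so every member of $\mathcal H$ has $L^6$ norm at most 2. We claim that
$$h/\|h\|\in\Lambda\mathcal H,\qquad\Lambda=Cr\sqrt s.\tag{15}$$

Suppose first that $\|h\|\le c_0/\sqrt r$, and use (3). Since $\mathrm{relu}(t)=(|t|+t)/2$, moving neuron $j$ of $\theta^{\star J}$ by $v_j$ changes the function by an element of $\|v_j\|_1\mathcal H$.

If $\|W\|_1\le\|W^\star\|_1$, the weight part of $V$ has no more $\ell_1$ mass off the true support than on it. If $\theta\in\mathcal C$, it has at most $2s$ nonzero entries. There are also $r\le s$ biases. In both cases, $\|V\|_1\le C\sqrt s\,\|h\|$. Moreover, $\|m_J\|_1\le\sqrt{s+1}\,\|m_J\|\le C\sqrt{rs}\,\|h\|$. This proves (15) in the first case.

Suppose next that $\|h\|>c_0/\sqrt r$. Taking $z=1$ shows that $\mathrm{relu}(w^\top x+b)-\mathrm{relu}(b)\in\|w\|_1\mathcal H$ for every $b$. Both networks have $\|W\|_1\le B\sqrt{rs}$. Hence $h-h(0)\in2B\sqrt{rs}\,\mathcal H$ and $|h(0)|\le\|h\|+4B\sqrt{rs}$. Since $1\in\mathcal H$, (15) follows.

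Now let the $g_i$ be independent Rademacher or standard Gaussian multipliers. Put $X=\max_i\|\bar x_i\|_\infty$, so that $\mathbb EX\le C\sqrt{\log(np)}$. For $|t|\le X$ and $z\ne0$,
$$|\lambda z+t|-|\lambda z|=\mathrm{sign}(z)t+2\,\mathrm{relu}\big(-\mathrm{sign}(z)t-\min\{\lambda|z|,X\}\big).$$
For $t=v^\top\bar x_i$, the multiplier sums of the linear terms have expected supremum at most $C\sqrt{n\log(2p)}$, since the signs can be absorbed into the $g_i$.

Also, $\min\{\lambda|z|,X\}=\int_0^X\mathbf 1(\lambda|z|>\tau)\,d\tau$. Order the samples by $|z(x_i)|$ and apply Doob's maximal inequality. The multiplier sums of these terms then have conditional expected supremum at most $2X\sqrt n$. The contraction principle [18], summed over the $r+1$ choices of $z$, gives
$$\mathbb E\sup_{h\in\mathcal H}\Big|\frac1n\sum_ig_ih(x_i)\Big|\le Cr\sqrt{\frac{\log(np)}n}.$$
Together with (15), this proves the assertion about Gaussian noise.

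Finally, normalize $\|h\|=1$ and put $T^4=2(2\Lambda)^6$. Then $\mathbb E\min\{h^2,T^2\}\ge1-\mathbb Eh^6/T^4\ge1/2$. Symmetrization, contraction and the bounded differences inequality show that, with probability at least $1-\delta$, uniformly in $h$,
$$\|h\|_n^2\ge\frac12-CT\Lambda r\sqrt{\frac{\log(np)}n}-T^2\sqrt{\frac{\log(1/\delta)}n}.$$
This is at least $1/4$ if $n\ge Cs^{5/2}r^7\log(np)+Cs^3r^6\log(1/\delta)$. Since $r\le s$, the assumed sample size suffices. ∎

## Appendix E. Technical lemmas

**Lemma 3.** In the setting of Appendix A, for large $d$ and all $U,U'\in\mathcal G$,
$$G(U)\succeq cI,\qquad\|G(U)^{-1}-\kappa I\|_F^2\le rd^{1-c},\qquad\|G(U)-G(U')\|_F\le Crd\,\|U-U'\|_F^{1/2}.$$

*Proof.* Apply Lemma 1 to the bias-free networks with weights $U$ and $U+tV$. For small $t>0$, their $D^\pm$ distance is $t\|V\|_F$. By Lemma 4(i),
$$e\le\tfrac t2\big(\mathrm{vec}(V)^\top G(U)\,\mathrm{vec}(V)\big)^{1/2}+o(t).$$
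Letting $t\to0$ proves the first bound. The signs of $u_j^\top x$ and $u_j'^\top x$ differ with probability at most $\|u_j-u_j'\|$. Applying the Cauchy–Schwarz inequality to each entry proves the third.

For the second bound, normalize the $u_j$, which does not change $G=G(U)$. Expand $\mathrm{sign}=\sum_{i\text{ odd}}\zeta_ih_i$ in orthonormal Hermite polynomials. The identity $\sum_i\zeta_i^2t^i=\frac2\pi\arcsin t$ shows that $\sum_{i\ge2q+1}\zeta_i^2=1/\kappa$.

For $v\perp u_j$, the function $h_i(u_j^\top x)\,v^\top x$ has pure Hermite degree $i+1$. If also $v'\perp u_l$ and $t=\langle u_j,u_l\rangle$, Wick's formula gives
$$\mathbb E\big[h_i(u_j^\top x)\,v^\top x\cdot h_i(u_l^\top x)\,v'^\top x\big]=t^i\langle v,v'\rangle+it^{i-1}\langle v,u_l\rangle\langle u_j,v'\rangle.$$

Compressing $G$ to $\bigoplus_ju_j^\perp$ changes it by a matrix of rank at most $2r$. Removing the contribution of Hermite degrees at most $2q$ changes it by a matrix of rank at most $(d+1)^{2q}$. In what remains, diagonal block $j$ is $1/\kappa$ times the projection onto $u_j^\perp$. Since $|t|\le(\log d)/\sqrt d$ for $j\ne l$, each off-diagonal block has Frobenius norm at most
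$$\sum_{i\ge2q+1}\zeta_i^2\big(\sqrt d\,|t|^i+i|t|^{i-1}\big)\le Cd^{-q}(\log d)^{2q+1}.$$
Because $2q-1<\gamma<2q+1$, we conclude that
$$G=\kappa^{-1}I+L+F,\qquad\mathrm{rank}\,L\le rd^{1-c},\qquad\|F\|_F^2\le rd^{1-c}.$$
On $\ker L$, the matrix $G^{-1}-\kappa I$ equals $-\kappa G^{-1}F$. On the orthogonal complement, its operator norm is at most $C$. Its squared Frobenius norm is thus at most $C(\|F\|_F^2+\mathrm{rank}\,L)$. Decreasing $c$ completes the proof. ∎

**Lemma 4.**

(i) If $\|w\|\ge1$, then $\big\||(w+v)^\top x|-\mathrm{sign}(w^\top x)(w+v)^\top x\big\|\le3\|v\|^{3/2}$.

(ii) A ball of radius $R$ in $\mathbb R^d$ has volume at most $(2\pi eR^2/d)^{d/2}$. Its probability under a Gaussian law with covariance $(V/d)I_d$ is at most $(eR^2/V)^{d/2}$.

*Proof.* The function in (i) vanishes unless $w^\top x$ and $(w+v)^\top x$ have different signs. In that case it is at most $2|v^\top x|$. The angle between $w$ and $w+v$ is at most $\pi\|v\|$, so this event has probability at most $\|v\|$. In a plane containing $w$ and $v$, the event is independent of the Gaussian radius, whose second moment is 2. The squared norm is therefore at most $8\|v\|^3$.

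Part (ii) follows from $\Gamma(d/2+1)\ge(d/(2e))^{d/2}$ and the maximum value of the Gaussian density. ∎
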